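\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}

\begin{document}
\title{\bf Estimating Conditionally Uncorrelated Components:\\
Consistency and Rate via a Halving Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fan, Wang and Yao on the strong
consistency and the root-$n$ rate of estimated conditionally uncorrelated
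components (CUCs), under its original moment and mixing conditions. No
limit theorem for dependent empirical processes is used. The sample is cut
into two halves and a gap, and the halves are coupled with independent ones.
In a suitable norm this gives a one-line recursion, from which both
the consistency and the rate follow. The only results taken for granted are
Sauer's lemma, the bound for a finite maximum of random-sign sums, maximal
coupling of two distributions and Birkhoff's ergodic theorem.
\end{abstract}

\section{Introduction}

A model for the joint volatility of several asset returns becomes much
easier to fit if some linear transformation makes the conditional covariance
matrix diagonal at all times. The transformed series, called conditionally
uncorrelated components (CUCs), can then be modelled one by one. Fan, Wang
and Yao (2005, 2008) introduced this approach together with an estimator of
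the transformation. Their main result, Theorem~1 of the 2005 paper, states
that the estimator is strongly consistent and that its error is
$O_P(n^{-1/2})$.

Let $\{\bX_t\}$ be the stationary, $\beta$-mixing series of returns. The
estimator is computed from the matrices
\begin{equation}\label{a1}
\bC_{n,k}(B)=\frac1{n-k}\sum_{t=k+1}^n\bX_t\bX_t^\tau I(\bX_{t-k}\in B),
\end{equation}
where $B$ runs over a Vapnik--\v Cervonenkis (VC) class. All the difficulty
lies in controlling (\ref{a1}) uniformly in $B$, with unbounded summands and
only polynomial mixing. The obvious method misses the rate. If the data are
replaced by independent blocks of length $g$, the usual VC bound is of
order $(g/n)^{1/2}$, and $g$ has to grow like a power of $n$ for the
replacement to be harmless.

Fan, Wang and Yao pass this difficulty to two theorems on dependent
empirical processes: the uniform law of large numbers of Yu (1994) for
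consistency, and the functional central limit theorem of Arcones and Yu
(1994) for the rate. They add a continuity lemma on a quotient of the
orthogonal group, an argmax theorem and an expansion of the absolute value.

Other theorems are available for the same purposes. Uniform laws of large
numbers were obtained by Nobel and Dembo (1993) under $\beta$-mixing with
no rate, and by Adams and Nobel (2010) under ergodicity. Rio (1998) proved
a functional central limit theorem for $\beta$-mixing data under uniform
entropy conditions. The results of Doukhan, Massart and Rio (1995), Deb and
Mukherjee (2024) and Dedecker, Kroll, Merlev\`ede and Wendler (2026) assume
bounds on bracketing entropy rather than the VC property. Quoting any of these
leaves the work inside the quoted theorem.

In this paper we prove the required bounds directly. Write $N_n$ for the size
of a centred sum of $n$ consecutive terms, measured in the norm (\ref{q1})
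below. If the terms have $p>2$ moments, one coupling of two blocks gives
\begin{equation}\label{a2}
N_{2m+g}\le\sqrt2\,N_m+N_g+c\,m\,\wt\beta(g)^{1/2-1/p},
\end{equation}
where $\wt\beta$ denotes their mixing coefficients. This simplifies the proof
in four ways: (i)~mixing is used only in (\ref{a2}), and the VC property only
for independent variables, so that no chaining, covariance inequality or
exponential inequality is needed for dependent data; (ii)~the same inequality
yields both the consistency and the rate; (iii)~the rate needs no truncation,
asymptotic equicontinuity or Gaussian limit; and (iv)~the passage from
(\ref{a1}) to the estimator reduces to the triangle inequality and compactness.

The ingredients are classical. Halving a sum around a gap is a standard way
to bound moments of real-valued mixing sums; see Ibragimov (1962, 1975). The
norm is the one used by Pisier for the central limit theorem in Banach
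spaces; see Chapter~10 of Ledoux and Talagrand (1991). Lemma~1 below is the
type~2 property of VC-classes (Pisier 1984), and we prove it by the argument
of Dudley (1978). The coupling interpretation of $\beta$-mixing goes back to
Berbee (1979), and the use of subadditivity in uniform laws to Steele (1978).
The contribution here is to carry out the halving in Pisier's norm, where
the type~2 property pays for the coupling error. We know of no earlier
proof along these lines.

Section~2 states the results and the four facts that we assume.
Appendix~A deduces the main theorem from a uniform bound, and Appendix~B
proves that bound.

\section{Methodology}

\subsection{Basic setting}

Let $\bX_t$ take values in $\RR^d$. Fix an integer $k_0\ge1$ and a collection
$\calB$ of Borel subsets of $\RR^d$. Denote by $\calH$ the compact set of
$d\times d$ orthogonal matrices $\bA=(\ba_1,\dots,\ba_d)$. With
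$\bC_k(B)=E\{\bX_t\bX_t^\tau I(\bX_{t-k}\in B)\}$, the sample criterion and its
population version are
\begin{align*}
\Psi_n(\bA)&=\sum_{1\le i<j\le d}\ \sup_{B\in\calB,\,1\le k\le k_0}
 |\ba_i^\tau\bC_{n,k}(B)\ba_j|,\\
\Psi(\bA)&=\sum_{1\le i<j\le d}\ \sup_{B\in\calB,\,1\le k\le k_0}
 |\ba_i^\tau\bC_{k}(B)\ba_j|.
\end{align*}
If the $\ba_i^\tau\bX_t$ are CUCs then $\Psi(\bA)=0$, but the existence of
CUCs is not assumed. The estimator $\wh\bA=(\wh\ba_1,\dots,\wh\ba_d)$ is a
minimizer of $\Psi_n$ over $\calH$. Its error is measured by
\[
D(\wh\bA,\bA)=1-\frac1d\sum_{i=1}^d\max_{1\le j\le d}|\ba_i^\tau\wh\ba_j|,
\]
a continuous function with values in $[0,1]$ which ignores the order and the
signs of the columns.

We follow the usual convention, tacit in the original paper, that $\wh\bA$
and the suprema over $\calB$ are measurable. For the suprema this holds if
$\calB$ is countable or, more generally, permissible (Pollard 1984,
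Appendix~C), as the class of balls is. Uniform laws over VC-classes need
such a convention even for independent data.

\subsection{Asymptotic properties}

The class $\calB$ picks out from a finite set $F$ the subsets $B\cap F$,
$B\in\calB$. It is a VC-class if, for some integer $v\ge1$, there is no set of
$v$ points from which it picks out all subsets. We fix such a $v$. With
$\calF_i^j=\sigma(\bX_t,\ i\le t\le j)$, the mixing coefficients are the
non-increasing sequence
\[
\beta(n)=E\Big\{\sup_{H\in\calF_n^\infty}|P(H|\calF_{-\infty}^0)-P(H)|\Big\}.
\]
The conditions of Fan, Wang and Yao (2005) are as follows.
\begin{quote}
(A1) $\calB$ is a VC-class.

(A2) $\{\bX_t\}$ is strictly stationary, $E\|\bX_t\|^2<\infty$, and
$\beta(n)=O(n^{-b})$ for some $b>0$.

(A3) $\Psi$ has a minimizer $\bA_0\in\calH$, and its minimizers are exactly
the $\bA\in\calH$ with $D(\bA,\bA_0)=0$.

(A4) For some $p>2$, $E\|\bX_t\|^{2p}<\infty$ and (A2) holds with
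$b>p/(p-2)$.

(A5) There are $a,\ve_0>0$ such that $\Psi(\bA)-\Psi(\bA_0)\ge aD(\bA,\bA_0)$
for all $\bA\in\calH$ with $D(\bA,\bA_0)<\ve_0$.
\end{quote}

\head{Theorem 1} (i) Under (A1)--(A3), $D(\wh\bA,\bA_0)\to0$ almost surely.

(ii) Under (A1)--(A4), $E\sup_{\bA\in\calH}|\Psi_n(\bA)-\Psi(\bA)|=O(n^{-1/2})$.
In particular, $\Psi_n(\bA)-\Psi(\bA)=O_P(n^{-1/2})$ for every $\bA\in\calH$.

(iii) Under (A1)--(A5), $E\,D(\wh\bA,\bA_0)=O(n^{-1/2})$. In particular,
$n^{1/2}D(\wh\bA,\bA_0)=O_P(1)$.

\medskip
This is the theorem of Fan, Wang and Yao, with the rates holding in mean as
well as in probability.

\subsection{A uniform bound for weighted sums}

Each entry of (\ref{a1}) is an average of the following kind. Let
$\{(Y_t,\bU_t)\}$ be a strictly stationary process in $\RR\times\RR^d$ with
mixing coefficients $\wt\beta(n)$, and put
\[
W_n=\sup_{B\in\calB}\Big|\sum_{t=1}^n
\big[Y_tI(\bU_t\in B)-E\{Y_tI(\bU_t\in B)\}\big]\Big|.
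\]

\head{Theorem 2} Let $\calB$ be a VC-class.

(i) If $E|Y_1|<\infty$ and $\wt\beta(n)\to0$, then $W_n/n\to0$ almost surely.

(ii) If $E|Y_1|^p<\infty$ and $\wt\beta(n)=O(n^{-b})$, where $p>2$ and
$b>p/(p-2)$, then $EW_n=O(n^{1/2})$.

\medskip
Theorem~2 takes the place of the results of Yu (1994) and Arcones and Yu
(1994). Its conclusions are essentially known, and its interest lies in the
proof, which relies on four textbook facts. Throughout, $e_1,e_2,\dots$ are
independent signs, each equal to $\pm1$ with probability $1/2$, and independent
of everything else.
\begin{quote}
(F1) {\sl Sauer's lemma.} $\calB$ picks out at most $(l+1)^v$ subsets from
any $l$ points.

(F2) {\sl Finite maxima.} If $\bx_1,\dots,\bx_M\in\RR^q$ have Euclidean
norm at most $r$, then
$E\max_{j}|\sum_ie_ix_{ji}|\le r\{2\log(2M)\}^{1/2}$.

(F3) {\sl Maximal coupling.} If two distributions on a Euclidean space differ
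by at most $\delta$ on every Borel set, they are the distributions of two
random vectors which are equal with probability at least $1-\delta$.

(F4) {\sl Birkhoff's theorem.} The averages of a strictly stationary,
integrable real sequence converge almost surely to a random variable with the
same mean as the terms.
\end{quote}

\head{Remark 1} The exponent in (A4) can be read off (\ref{a2}). For $g$
comparable to $m$, the last term is $O(m^{1-b(1/2-1/p)})$, and this exponent
is below $1/2$ precisely when $b>p/(p-2)$. For Theorem~1(i), the proof uses
only $\beta(n)\to0$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A --- Proof of Theorem 1}

Put $\Delta_n=\sup_{\bA\in\calH}|\Psi_n(\bA)-\Psi(\bA)|$. The entries of an
orthogonal matrix lie in $[-1,1]$, so the triangle inequality gives
\[
\Delta_n\le\binom d2\sum_{k=1}^{k_0}\sum_{r,s=1}^d\
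\sup_{B\in\calB}\big|\{\bC_{n,k}(B)-\bC_k(B)\}_{rs}\big|.
\]
The $(k,r,s)$-th supremum is $W_{n-k}/(n-k)$ for $Y_t=X_{t+k,r}X_{t+k,s}$ and
$\bU_t=\bX_t$. Here $|Y_t|\le\|\bX_{t+k}\|^2$, and $\wt\beta(n)\le\beta(n-k)$
for $n>k$. By Theorem~2, $\Delta_n\to0$ almost surely under (A1) and (A2), and
$E\Delta_n=O(n^{-1/2})$ if (A4) also holds. This proves (ii).

Since $\Psi_n(\wh\bA)\le\Psi_n(\bA_0)$,
\begin{equation}\label{p1}
\Psi(\wh\bA)-\Psi(\bA_0)\le2\Delta_n.
\end{equation}
The entries of all the $\bC_k(B)$ are bounded by $E\|\bX_t\|^2$, so $\Psi$ is
continuous. For $\ve>0$ the set $\{\bA\in\calH:D(\bA,\bA_0)\ge\ve\}$ is
compact and, by (A3), contains no minimizer of $\Psi$. Hence
$\Psi-\Psi(\bA_0)\ge\eta(\ve)$ on this set, for some $\eta(\ve)>0$. By
(\ref{p1}), $D(\wh\bA,\bA_0)<\ve$ as soon as $2\Delta_n<\eta(\ve)$. This
proves (i).

Finally, (A5), (\ref{p1}) and $D\le1$ give
$\min\{a,\eta(\ve_0)\}\,D(\wh\bA,\bA_0)\le2\Delta_n$. Thus (iii) follows
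from (ii). \hfill$\Box$

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B --- Proof of Theorem 2}

By a random measure we mean a sum $\mu=\sum_{l=1}^Ly_l\delta_{\bx_l}$ of a
fixed number of point masses, with random weights $y_l\in\RR$ and random
locations $\bx_l\in\RR^d$. Its total variation is
$|\mu|=\sum_\bx|\mu(\{\bx\})|\le\sum_l|y_l|$. For a set function $\nu$ write
$\|\nu\|_\calB=\sup_{B\in\calB}|\nu(B)|$. When $E|\mu|<\infty$, define
\begin{equation}\label{q1}
N(\mu)=\sup_{q\ge1}\ q^{-1/2}\,E\Big\|\sum_{i=1}^q(\mu_i-E\mu)\Big\|_\calB,
\end{equation}
where $\mu_1,\mu_2,\dots$ are independent copies of $\mu$. This quantity
depends only on the distribution of $\mu$. It satisfies
$N(\mu+\nu)\le N(\mu)+N(\nu)$ whatever the dependence between $\mu$ and $\nu$,
as one sees by taking independent copies of the pair. Moreover,
\begin{equation}\label{q2}
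N(\mu+\mu')\le\sqrt2\,N(\mu)\qquad\text{if $\mu'$ is an independent copy of $\mu$,}
\end{equation}
because $q$ copies of $\mu+\mu'$ make $2q$ copies of $\mu$. Property
(\ref{q2}) is the reason for the supremum over $q$. Put
\[
S_n=\sum_{t=1}^nY_t\delta_{\bU_t},\qquad N_n=N(S_n).
\]
Taking $q=1$ in (\ref{q1}), and using the triangle inequality, we have
$EW_n\le N_n\le nN_1$.

The first lemma is the standard VC bound for independent variables. Its
proof is included for completeness.

\head{Lemma 1} $N(\mu)\le K(E|\mu|^2)^{1/2}$, where $K$ depends only on $v$.

\head{Proof} Let $Q$ be a probability measure and $0<\ve\le1$. Suppose that
$M\ge2$ members of $\calB$ are more than $\ve$ apart in the distance
$Q(B\triangle B')$. Draw $l=\lceil2\ve^{-1}\log M\rceil$ independent points
from $Q$. The probability that some two of the $M$ sets pick out the same
subset is at most $\binom M2\exp(-l\ve)<1$. So $M\le(l+1)^v$ by (F1). As
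$\log M\le2vM^{1/(2v)}$, we get $M^{1/v}\le l+1\le6v\ve^{-1}M^{1/(2v)}$, that is,
\begin{equation}\label{q3}
M\le(6v/\ve)^{2v}.
\end{equation}

Next let $\nu_1,\dots,\nu_q$ be non-random, finitely supported signed measures
with $\sum_i|\nu_i|^2=1$, and put $G=\sum_ie_i\nu_i$. Define a probability
measure by $Q(\{\bx\})=\sum_i|\nu_i|\,|\nu_i(\{\bx\})|$. Since
$|\nu_i(B)-\nu_i(B')|\le\sum_{\bx\in B\triangle B'}|\nu_i(\{\bx\})|\le|\nu_i|$,
\[
\sum_i\{\nu_i(B)-\nu_i(B')\}^2\le Q(B\triangle B').
\]
Let $\calB_0=\{\emptyset\}$, and for $j\ge1$ let $\calB_j$ be a maximal
subfamily of $\calB$ whose members are more than $4^{-j}$ apart. Every member
of $\calB_j$ is within $4^{1-j}$ of a member of $\calB_{j-1}$. Hence, by (F2)
and (\ref{q3}),
\[
E\max_{B\in\calB_j}|G(B)|\le E\max_{B\in\calB_{j-1}}|G(B)|
+2^{1-j}\big[2\log\{2(6v4^j)^{2v}\}\big]^{1/2}.
\]
The last terms have a finite sum over $j\ge1$, which we call $K/2$. Once
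$4^{-j}$ is below the smallest atom of $Q$, the maximum over $\calB_j$ equals
$\|G\|_\calB$. Thus $E\|G\|_\calB\le K/2$. By scaling,
$E\|G\|_\calB\le(K/2)(\sum_i|\nu_i|^2)^{1/2}$ without the normalization.

Finally let $\mu_i,\mu_i'$ be independent copies of $\mu$. Jensen's
inequality, the symmetry of $\mu_i-\mu_i'$ and the bound just proved, applied
conditionally on the $\mu_i$, give
\begin{align*}
E\Big\|\sum_{i=1}^q(\mu_i-E\mu)\Big\|_\calB
&\le E\Big\|\sum_{i=1}^qe_i(\mu_i-\mu_i')\Big\|_\calB
\le2E\Big\|\sum_{i=1}^qe_i\mu_i\Big\|_\calB\\
&\le K\,E\Big(\sum_{i=1}^q|\mu_i|^2\Big)^{1/2}\le K(q\,E|\mu|^2)^{1/2}.
\tag*{$\Box$}
\end{align*}

\head{Lemma 2} Let $E|Y_1|^p<\infty$ with $p>2$. Put $\theta=1/2-1/p$ and
$c=4K(E|Y_1|^p)^{1/p}$. Then $N_1<\infty$ and, for all integers $m,g\ge1$,
\begin{equation}\label{q4}
N_{2m+g}\le\sqrt2\,N_m+N_g+c\,m\,\wt\beta(g)^\theta.
\end{equation}

\head{Proof} Lemma~1 gives $N_1<\infty$. Let $S$ and $T$ be the sums of the
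first $m$ and the last $m$ terms of $S_{2m+g}$. The middle terms add up to a
copy of $S_g$, so
\[
N_{2m+g}\le N(S+T)+N_g.
\]
Consider the two blocks of observations which define $S$ and $T$.
Conditioning on the first shows that their joint distribution differs from
the product of its two marginals by at most $\wt\beta(g)$ on every Borel set.
By (F3) we may realize $(S,T)$ on one probability space with a pair
$(S^*,T^*)$ of mutually independent copies of $S_m$, in such a way that
\[
R=S+T-S^*-T^*
\]
vanishes with probability at least $1-\wt\beta(g)$. Now $R$ is a sum of $4m$
point masses whose absolute weights are distributed as $|Y_1|$. By the
inequalities of H\"older and Minkowski,
\[
(E|R|^2)^{1/2}\le(E|R|^p)^{1/p}\,P(R\ne0)^\theta
\le4m\,(E|Y_1|^p)^{1/p}\,\wt\beta(g)^\theta.
\]
Therefore (\ref{q2}) and Lemma~1 give
$N(S+T)\le N(S^*+T^*)+N(R)\le\sqrt2\,N_m+c\,m\,\wt\beta(g)^\theta$.
\hfill$\Box$

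\head{Proof of Theorem 2(i)} Suppose first that $Y_1$ is bounded, so that
Lemma~2 applies with $p=4$, and let $\ell=\limsup_nN_n/n\le N_1$. Fix $h\ge1$
and write each large $n$ as $2m+g$ with $g\in\{h,h+1\}$. Dividing (\ref{q4})
by $n$ gives $\ell\le\ell/\sqrt2+c\,\wt\beta(h)^{1/4}$. Letting $h\to\infty$
shows that $\ell=0$, and so $EW_n/n\to0$. This extends to integrable $Y_1$,
since replacing $Y_t$ by $Y_tI(|Y_t|\le M)$ does not increase the mixing
coefficients and changes $EW_n/n$ by at most $2E\{|Y_1|I(|Y_1|>M)\}$.

Now fix $m$. Let $W_{m,j}$ be $W_m$ computed from the observations with
$jm<t\le(j+1)m$, and let $V_j$ be the sum of $|Y_t|+E|Y_t|$ over the same $t$.
With $q=\lfloor n/m\rfloor$,
\[
W_n\le\sum_{j=0}^{q-1}W_{m,j}+V_q.
\]
Both $\{W_{m,j}\}_j$ and $\{V_j\}$ are stationary and integrable, so (F4)
applies to them; in particular $V_q/q\to0$ almost surely. Hence
$E(\limsup_nW_n/n)\le EW_m/m$. The right side tends to 0 as $m\to\infty$.
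\hfill$\Box$

\head{Proof of Theorem 2(ii)} The condition $b>p/(p-2)$ says that
$\gamma=b\theta>1/2$, so that $\lambda=1/(\gamma+1/2)$ lies in $(0,1)$. Choose
$c_1>0$ with $c\,\wt\beta(g)^\theta\le c_1g^{-\gamma}$ for all $g\ge1$. Write each
large $n$ as $2m+g$ with $n^\lambda\le g<n^\lambda+2$. Then $1\le m,g\le n/2$
and $mg^{-\gamma}\le g^{1/\lambda-\gamma}=\sqrt g$, so (\ref{q4}) gives
\[
N_n\le\sqrt2\,N_m+N_g+c_1\sqrt g.
\]
Put $u_n=c_1+N_n/\sqrt n$ and $\kappa=(1-\lambda)/2>0$. As $2m\le n$, it follows
that
\[
u_n\le u_m+(g/n)^{1/2}u_g\le u_m+2n^{-\kappa}u_g.
\]
Consequently the finite numbers $M_j=\max_{n\le2^j}u_n$ satisfy
$M_{j+1}\le(1+2^{1-j\kappa})M_j$ for all large $j$. The product
$\prod_j(1+2^{1-j\kappa})$ converges, so $\{u_n\}$ is bounded, and
$EW_n\le N_n=O(n^{1/2})$. \hfill$\Box$

\section*{References}
\begin{description}
\item Adams, T.M. and Nobel, A.B. (2010). Uniform convergence of
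Vapnik--Chervonenkis classes under ergodic sampling. {\sl Ann. Probab.},
{\bf 38}, 1345--1367.

\item Arcones, M.A. and Yu, B. (1994). Central limit theorems for empirical
and $U$-processes of stationary mixing sequences. {\sl J. Theoret. Probab.},
{\bf 7}, 47--71.

\item Berbee, H.C.P. (1979). {\sl Random Walks with Stationary Increments and
Renewal Theory}. Mathematisch Centrum, Amsterdam.

\item Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and
complexity for nonparametric learning --- an empirical process approach.
arXiv:2401.08978.

\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The
empirical process of strongly mixing data. arXiv:2612.26461.

\item Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for
absolutely regular empirical processes. {\sl Ann. Inst. H. Poincar\'e Probab.
Statist.}, {\bf 31}, 393--427.

\item Dudley, R.M. (1978). Central limit theorems for empirical measures.
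{\sl Ann. Probab.}, {\bf 6}, 899--929.

\item Fan, J., Wang, M. and Yao, Q. (2005). Modelling multivariate volatilities
via conditionally uncorrelated components. arXiv:math/0506027.

\item Fan, J., Wang, M. and Yao, Q. (2008). Modelling multivariate volatilities
via conditionally uncorrelated components. {\sl J. Roy. Statist. Soc.} B,
{\bf 70}, 679--702.

\item Ibragimov, I.A. (1962). Some limit theorems for stationary processes.
{\sl Theory Probab. Appl.}, {\bf 7}, 349--382.

\item Ibragimov, I.A. (1975). A note on the central limit theorem for dependent
random variables. {\sl Theory Probab. Appl.}, {\bf 20}, 135--141.

\item Ledoux, M. and Talagrand, M. (1991). {\sl Probability in Banach Spaces}.
Springer, Berlin.

\item Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for
dependent processes. {\sl Statist. Probab. Lett.}, {\bf 17}, 169--172.

\item Pisier, G. (1984). Remarques sur les classes de Vapnik--\v Cervonenkis.
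{\sl Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 20}, 287--298.

\item Pollard, D. (1984). {\sl Convergence of Stochastic Processes}. Springer,
New York.

\item Rio, E. (1998). Processus empiriques absolument r\'eguliers et entropie
universelle. {\sl Probab. Theory Related Fields}, {\bf 111}, 585--608.

\item Steele, J.M. (1978). Empirical discrepancies and subadditive processes.
{\sl Ann. Probab.}, {\bf 6}, 118--127.

\item Yu, B. (1994). Rates of convergence for empirical processes of stationary
mixing sequences. {\sl Ann. Probab.}, {\bf 22}, 94--116.
\end{description}

\end{document}
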